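# Strong universal consistency of the $k$-NN rule in metric spaces in the presence of distance ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumari and Pestov (2024) proved the strong consistency of the $k$ nearest neighbour ($k$-NN) rule in two cases: in complete separable metric spaces of sigma-finite Nagata dimension when there are no distance ties, and in dimension zero under a randomized tie-breaking. We remove both restrictions, as well as the need to randomize. In every separable metric space of sigma-finite Nagata dimension, the ordinary $k$-NN rule with ties broken by index is strongly universally consistent as soon as $k\to\infty$ and $k/n\to0$. For this rule the conclusion was known when, in addition, $k/\ln n\to\infty$ (Chaudhuri and Dasgupta, 2014). We obtain the same conclusion, with deviation probabilities exponentially small in $n$, under the tie-breaking strategies of Devroye, Györfi, Krzyżak and Lugosi (1994) and of Stone (1977). In all three cases $k$ may depend on the data. Together with a recent theorem of Pestov, this describes the complete separable metric spaces in which the $k$-NN rule is strongly universally consistent.

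## Introduction

In which metric spaces, and under which treatment of distance ties, does the error of the $k$-NN classifier converge to the Bayes error along almost every sample path, whatever the distribution of the data? Kumari and Pestov [KP] left this problem open. We solve it under Stone's original conditions $k\to\infty$, $k/n\to0$.

For convergence in probability the answer is known. The results of Cérou and Guyader [CG], Preiss [Pr], and Assouad and Quentin de Gromard [AQ] give universal consistency in every complete separable metric space that is sigma-finite dimensional in the sense of Nagata. A direct proof appears in [CKP]. Pestov [Pe] has proved the converse, thereby correcting the claim about the Heisenberg group made in [KP].

Less is known about almost sure convergence. In the Euclidean space it was established by Devroye and Györfi [DG] and Zhao [Z] in the absence of ties, and by Devroye, Györfi, Krzyżak and Lugosi [DGKL] for all distributions, using a special randomized tie-breaking. Kumari and Pestov extended the first result to sigma-finite dimensional spaces, and the second to non-Archimedean spaces [KP, Theorems 3.1 and 4.1]. Chaudhuri and Dasgupta [CD, Theorem 2] allow ties and any measure satisfying the differentiation theorem, but require $k/\ln n\to\infty$. The recent paper of Györfi, Pestov, Walk and Weiss [GPWW] deals with the mean squared error, and shows that consistency in this sense can fail in a sigma-finite dimensional space if the labels are unbounded.

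Our main result, Theorem 3.1, concerns the simplest strategy: of two sample points equidistant from the query, prefer the one that came first. We show that this deterministic rule is strongly universally consistent in every separable sigma-finite dimensional space, however slowly $k$ grows. We know of no earlier proof even in the Euclidean case.

The usual route, through deviation probabilities summable in $n$, is closed here, because they need not be summable (Remark 3.2). Instead we fix $k$ and control all sample sizes at once. A tie on the boundary of a ball of measure about $2^{-j}$ is settled within roughly the first $2^jk$ sample points, whatever the value of $n$. As $n$ grows, every query passes through the levels $j$ in increasing order. This lets us replace infinitely many sample sizes with $O(2^j)$ sets of queries at level $j$. The resulting probabilities are summable in $k$.

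In Section 4 we treat the strategy of [DGKL], extending Theorem 4.1 of [KP] from dimension zero to all sigma-finite dimensional spaces. We also settle the geometric question of [KP, Remark 4.8], and improve the concentration rate from $\exp(-cn/\ln^2n)$ to the optimal order $\exp(-cn)$. The result for Stone's strategy follows. The short Section 5 contains the characterization of strong universal consistency.

We take from [DG, DGKL, KP] the idea of comparing the $k$ nearest neighbours with the sample points in a set of measure $k/n$, and of bounding the influence of one sample point. Other borrowed tools are credited where they appear.

## 1. Preliminaries: learning rules and distance ties

### 1.1. The setting

Throughout, $(\Omega,d)$ is a separable metric space with its Borel structure. Completeness is only needed in Section 5. The open ball, closed ball and sphere of radius $r\ge0$ are denoted $B(x,r)$, $\bar B(x,r)$ and $S(x,r)$. In particular, $B(x,0)=\emptyset$.

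A sample path is an i.i.d. sequence $(X_i,Y_i)$ in $\Omega\times[0,1]$. Let $\mu$ be the law of $X_1$, and let $\eta\colon\Omega\to[0,1]$ be a Borel version of the regression function $\mathbb E[Y_1\mid X_1=x]$. By separability, $\mu(\operatorname{supp}\mu)=1$. Let $(Z_i)$ be i.i.d. uniform variables in $\mathbb I=[0,1]$, independent of the data. Write $\lambda$ for their law, and put $\nu=\mu\otimes\lambda$.

### 1.2. Three ways to break ties

For $1\le k\le n$ we consider three versions of the $k$-NN estimate $\eta_{n,k}$.

**(I) By index.** Order $\{1,\dots,n\}$ lexicographically by $(d(x,X_i),\,i)$. Then $\eta_{n,k}(x)$ is the average of $Y_i$ over the first $k$ indices.

**(R) Randomized, as in [DGKL].** A query is a pair $(x,z)\in\Omega\times\mathbb I$ with law $\nu$. Order the indices lexicographically by $(d(x,X_i),\,|z-Z_i|,\,i)$. Then $\eta_{n,k}(x,z)$ is the average of $Y_i$ over the first $k$ indices.

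**(S) By sharing the weight, as in [St].** Let $r$ be the distance from $x$ to its $k$-th nearest sample point. Every sample point in $B(x,r)$ has weight $1/k$, and the rest of the unit weight is divided equally among the sample points in $S(x,r)$. Then $\eta_{n,k}(x)$ is the weighted average of the labels.

Put
$$J_{n,k}=\int|\eta_{n,k}-\eta|\,d\mu,$$
where under (R) the integral is taken over $\Omega\times\mathbb I$ with respect to $\nu$. For binary labels, the $k$-NN classifier $g_{n,k}$ returns $1$ exactly when $\eta_{n,k}\ge1/2$. Its misclassification error and the Bayes error $\ell^*$ satisfy
$$0\le\operatorname{err}(g_{n,k})-\ell^*\le2J_{n,k}.\tag{1}$$
This is [DGL, Theorem 2.2], whose proof applies in any measurable space.

### 1.3. Strong consistency

Call a sequence of integers $1\le k_n\le n$ *admissible* if $k_n\to\infty$ and $k_n/n\to0$. The rule $(g_{n,k_n})$ is *strongly universally consistent* if $\operatorname{err}(g_{n,k_n})\to\ell^*$ almost surely for every law on $\Omega\times\{0,1\}$. It is *weakly universally consistent* if the same holds in probability.

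We will prove the following property, which by (1) implies strong consistency:
$$\mathbb P\big[\,J_{n,k_n}\to0\text{ for every admissible sequence }(k_n)\,\big]=1.\tag{2}$$
The exceptional null set is common to all sequences, so $k_n$ may be chosen after seeing the data. (For Euclidean distributions with a density, compare [DGL, Chapter 26].)

For a Borel set $C\subseteq\Omega\times\mathbb I$ and an integer $m\ge0$, define the discrepancy
$$\Delta_m(C)=\Big|\sum_{i\le m}\Big(Y_i\chi_C(X_i,Z_i)-\int_C\eta\,d\nu\Big)\Big|+\Big|\sum_{i\le m}\big(\chi_C(X_i,Z_i)-\nu(C)\big)\Big|.$$
For $A\subseteq\Omega$, write $\Delta_m(A)=\Delta_m(A\times\mathbb I)$. This quantity does not involve the $Z_i$.

Suppose $N$ and $W$ are initial segments of the same linear order on $\{1,\dots,n\}$, with $|N|=k$. One of them contains the other, so for every real $a$,
$$\Big|\sum_{i\in N}Y_i-a\Big|\le\Big|\sum_{i\in W}Y_i-a\Big|+\big||W|-k\big|.\tag{3}$$

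We use three standard inequalities.

- *Doob.* A non-negative submartingale $(G_m)$ satisfies $\mathbb E\max_{m\le L}G_m^2\le4\,\mathbb EG_L^2$.
- *Symmetrization* [VW, Lemma 2.3.1]. For i.i.d. $\xi_i$, independent uniform signs $\sigma_i$, and a countable uniformly bounded family of measurable functions $f$,
$$\mathbb E\sup_f\Big|\sum_{i\le L}\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)\Big|^2\le4\,\mathbb E\sup_f\Big|\sum_{i\le L}\sigma_if(\xi_i)\Big|^2.$$
- *McDiarmid* [M]. If a measurable function $G$ of $L$ independent variables changes by at most $c$ when one variable is changed, then $\mathbb P[G>\mathbb EG+t]\le\exp(-2t^2/(Lc^2))$ for $t>0$.

## 2. Nagata dimension and averages over balls

**Definition 2.1** (Preiss [Pr]). A set $Q\subseteq\Omega$ has *Nagata dimension at most $\beta$ in $\Omega$ on the scale $s\in(0,\infty]$* if the following holds. From any finite family of closed balls with centres in $Q$ and radii $<s$, one can select a subfamily that covers all the centres and covers no point of $\Omega$ more than $\beta+1$ times. The space $\Omega$ is *sigma-finite dimensional* if it is a countable union of such sets, each with its own $\beta$ and $s$.

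Sets of finite dimension on some scale are preserved by closures and finite unions [CKP, Propositions 7.4 and 7.5], and clearly by passing to subsets. In a sigma-finite dimensional space there are therefore closed sets of this kind inside $\operatorname{supp}\mu$ with measure arbitrarily close to one.

From now on, $Q$ denotes a Borel subset of $\operatorname{supp}\mu$ of dimension at most $\beta$ in $\Omega$ on the scale $s$, and
$$\kappa=\beta+1.$$

For a finite Borel measure $\rho$ on $\Omega$ and $x\in Q$, set
$$M\rho(x)=\sup_{0<r<s}\frac{\rho(\bar B(x,r))}{\mu(\bar B(x,r))}.$$
By right continuity in $r$, rational radii suffice, so $M\rho$ is Borel. The next lemma is the classical maximal inequality of Besicovitch type (cf. [AQ]). We include its short proof.

**Lemma 2.2.** *For every $t>0$, we have $\mu\{x\in Q: M\rho(x)>t\}\le\kappa\rho(\Omega)/t$.*

*Proof.* Fix rationals $s>r_1>\dots>r_p>0$, and let
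$$A_l=\{x\in Q:\rho(\bar B(x,r_l))>t\mu(\bar B(x,r_l))\}.$$
It suffices to bound $\mu(\bigcup_lA_l)$.

For $l=1,\dots,p$ in turn, consider the part of $A_l$ not covered by the balls already chosen. Take a maximal subset of it with pairwise distances $>r_l$, and add the closed $r_l$-balls around its points.

The resulting family is countable by separability, and covers $\bigcup_lA_l$ by maximality. Since the radii decrease, none of its balls contains the centre of another. Definition 2.1, applied to finite subfamilies, shows that no point is covered more than $\kappa$ times. Summing over the chosen balls $B$, we get
$$\mu\Big(\bigcup_lA_l\Big)\le\sum_B\mu(B)\le\frac1t\sum_B\rho(B)\le\frac{\kappa\rho(\Omega)}t.\qquad\square$$

For $0<\alpha<1$, let
$$r_\alpha(x)=\min\{r\ge0:\mu(\bar B(x,r))\ge\alpha\}.$$
This function is $1$-Lipschitz in $x$ and non-decreasing in $\alpha$. On $\operatorname{supp}\mu$ it tends to zero with $\alpha$. Hence the sets
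$$Q_\alpha=\{x\in Q:r_\alpha(x)<s\}$$
increase to $Q$ as $\alpha\downarrow0$.

Write $B_\alpha(x)$, $\bar B_\alpha(x)$ and $S_\alpha(x)$ for the two balls and the sphere of radius $r_\alpha(x)$ around $x$. Since $\mu(B_\alpha(x))\le\alpha\le\mu(\bar B_\alpha(x))$, there is $\theta_\alpha(x)\in[0,1]$ with
$$\mu(B_\alpha(x))+\theta_\alpha(x)\,\mu(S_\alpha(x))=\alpha.\tag{4}$$
We take $\theta_\alpha(x)=0$ if the sphere is null. The function $\theta_\alpha$ is Borel, by Fubini's theorem. Define
$$w_\alpha(x,y)=\frac{\chi_{B_\alpha(x)}(y)+\theta_\alpha(x)\chi_{S_\alpha(x)}(y)}{\alpha},\qquad T_\alpha f(x)=\int w_\alpha(x,y)f(y)\,d\mu(y).$$
By (4), $T_\alpha1=1$.

If $M\rho(x)<\infty$, monotone limits give $\rho(A)\le M\rho(x)\mu(A)$ for every open or closed ball $A$ around $x$ with radius in $[0,s)$. The function $\alpha w_\alpha(x,\cdot)$ is a convex combination of the indicators of $B_\alpha(x)$ and $\bar B_\alpha(x)$. Therefore
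$$\int w_\alpha(x,y)\,d\rho(y)\le M\rho(x)\qquad(x\in Q_\alpha).\tag{5}$$

For $a\ge0$, put $\phi(a)=\int_0^1\min\{1,a/t\}\,dt$. This function is continuous, non-decreasing and at most $1$. It vanishes at zero and equals $a(1+\ln(1/a))$ for $0<a\le1$. For a Borel function $0\le f\le1$ we have $T_\alpha f\le1$, so (5) and Lemma 2.2, with $d\rho=f\,d\mu$, give
$$\int_{Q_\alpha}T_\alpha f\,d\mu=\int_0^1\mu\{x\in Q_\alpha:T_\alpha f(x)>t\}\,dt\le\phi\big(\kappa\|f\|_1\big).\tag{6}$$
Here $\|\cdot\|_1$ is the norm of $L^1(\mu)$.

The random quantity to be controlled is
$$V_{n,k}=\int_{Q_{k/n}}|\eta_{n,k}-T_{k/n}\eta|\,d\mu\qquad(k<n).$$
Under (R), the integral is taken over $Q_{k/n}\times\mathbb I$ with respect to $\nu$.

**Lemma 2.3.** *Let $\Omega$ be sigma-finite dimensional and let $\varepsilon>0$. One can choose $Q$ and $\alpha_0\in(0,1)$ so that $J_{n,k}\le V_{n,k}+\varepsilon/2$ for every sample, whenever $k\le\alpha_0n$.*

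*Proof.* Choose $Q$ with $\mu(\Omega\setminus Q)<\varepsilon/4$. By the density of bounded continuous functions in $L^1(\mu)$, there is a continuous $f\colon\Omega\to[0,1]$ with
$$\phi(\kappa\|\eta-f\|_1)+\|\eta-f\|_1<\varepsilon/4.$$
With $\alpha=k/n$, the triangle inequality and (6) yield
$$J_{n,k}\le V_{n,k}+\mu(\Omega\setminus Q_\alpha)+\phi(\kappa\|\eta-f\|_1)+\|T_\alpha f-f\|_1+\|f-\eta\|_1.$$
As $\alpha\downarrow0$, we have $\mu(Q_\alpha)\to\mu(Q)$, and $T_\alpha f\to f$ boundedly at every point of $\operatorname{supp}\mu$. The claim follows. $\square$

## 3. Strong consistency under tie-breaking by index

In this section, ties are broken by strategy (I).

**Theorem 3.1.** *Let $\Omega$ be a separable metric space that is sigma-finite dimensional in the sense of Nagata. For every law on $\Omega\times[0,1]$ and every $\varepsilon>0$, there are $c,\alpha_0,K_0>0$ such that for all integers $K\ge K_0$,*
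$$\mathbb P\big[\,J_{n,k}>\varepsilon\text{ for some pair }(n,k)\text{ with }K\le k\le\alpha_0n\,\big]\le e^{-cK}.\tag{7}$$
*Consequently, (2) holds. In particular, the $k$-NN classifier with ties broken by index is strongly universally consistent in $\Omega$ for every admissible sequence $(k_n)$.*

**Remark 3.2.** Let $\mu$ be a point mass and let the labels be binary, with $\eta=1/3$ (cf. [DGL, Section 11.2]). With probability $3^{-k}$ the first $k$ labels equal $1$, and then $J_{n,k}=2/3$ for all $n\ge k$. So the order of decay in (7) cannot be improved. Moreover, if $k_n\le\log_3n$ for large $n$, the probabilities $\mathbb P[J_{n,k_n}>1/2]$ are not summable.

Consider also the *uniform random* tie-breaking, which prefers the point with the smaller $Z_i$. For each $n$, its error has the same distribution as under (I). Yet it is not strongly consistent for some slowly growing admissible sequences [KP, Proposition 1.2]. A proof of Theorem 3.1 must therefore use the joint behaviour of the rule at different sample sizes.

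The theorem rests on the following distribution-free inequality, in which the supremum over $n$ is inside the probability.

**Lemma 3.3.** *For all $k\ge1$ and $t>0$,*
$$\mathbb P\Big[\sup_{n>k}V_{n,k}>\frac{210}{\sqrt k}+t\Big]\le12\exp\Big(-\frac{kt^2}{15000\,\kappa^2}\Big).$$

*Proof of Theorem 3.1, given Lemma 3.3.* Choose $Q$ and $\alpha_0$ by Lemma 2.3. Put $t=\varepsilon/4$ and $c=t^2/(30000\kappa^2)$. If $210/\sqrt K\le\varepsilon/4$, the probability in (7) is at most $12\sum_{k\ge K}e^{-2ck}$. For all large $K$ this is at most $e^{-cK}$.

By (7), almost surely there is $K$ such that $J_{n,k}\le\varepsilon$ for all pairs with $K\le k\le\alpha_0n$. Every admissible sequence eventually stays in this range. Taking $\varepsilon=1,1/2,1/3,\dots$ gives (2). $\square$

It remains to prove Lemma 3.3. Fix $k$. For $x\in Q$ and an integer $j\ge0$, let $\mathcal B_j(x)$ be the family of all open and closed balls around $x$ that have radius in $[0,s)$ and measure strictly less than $2^{1-j}$. It is a chain under inclusion and contains the empty set. Define
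$$F_j(x)=\frac1k\,\max_{0\le m\le2^jk}\ \sup_{A\in\mathcal B_j(x)}\Delta_m(A).$$
This function depends only on the first $2^jk$ labelled points. The sample size $n$ does not appear in it.

Let $\mathcal B_j'(x)$ consist of the closed balls of positive rational radius $<s$ in $\mathcal B_j(x)$, together with the empty set. Each member of $\mathcal B_j(x)$ is a monotone limit of members of $\mathcal B_j'(x)$: open balls are approached from inside, and closed balls from outside. As $\Delta_m$ is continuous along monotone sequences of sets, the supremum may be taken over $\mathcal B_j'(x)$. Thus $F_j$ is jointly measurable in $x$ and the sample. The two families also have the same union, which we denote $U_j(x)$. It satisfies $\mu(U_j(x))\le2^{1-j}$.

**Lemma 3.4.** *For all $x\in Q$ and $j\ge0$, we have $\mathbb EF_j(x)\le23/\sqrt k$.*

*Proof.* Put $L=2^jk$ and
$$G_m=\sup_{A\in\mathcal B'_j(x)}\Big|\sum_{i\le m}\Big(Y_i\chi_A(X_i)-\int_A\eta\,d\mu\Big)\Big|.$$
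This is a non-negative submartingale. Doob's inequality and symmetrization give
$$\mathbb E\max_{m\le L}G_m^2\le16\,\mathbb E\sup_{A\in\mathcal B'_j(x)}\Big|\sum_{i\le L}\sigma_iY_i\chi_A(X_i)\Big|^2.$$

Condition on the data, and list the indices $i\le L$ with $X_i\in U_j(x)$ in order of increasing distance from $x$. Each sum on the right is a partial sum of the independent centred variables $\sigma_iY_i$ along this list. By Doob's inequality again, the conditional expectation of the supremum is at most four times the length of the list. Hence
$$\mathbb E\max_{m\le L}G_m^2\le64L\,\mu(U_j(x))\le128k.$$
The second summand of $\Delta_m$ is the special case $Y_i\equiv1$. Therefore $\mathbb EF_j(x)\le2\sqrt{128k}/k\le23/\sqrt k$. $\square$

**Lemma 3.5.** *For every Borel set $E\subseteq Q$, every $j\ge0$ and every $t>0$,*
$$\mathbb P\Big[\int_EF_j\,d\mu>\frac{23\,\mu(E)}{\sqrt k}+t\Big]\le\exp\Big(-\frac{2^jk\,t^2}{32\kappa^2}\Big).$$

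*Proof.* Let $y\in\Omega$, and let $\delta_y$ be the point mass at $y$. If $y\in U_j(x)$, then $y$ lies in a member of $\mathcal B'_j(x)$, so $M\delta_y(x)>2^{j-1}$. By Lemma 2.2,
$$\mu\{x\in Q:y\in U_j(x)\}\le\kappa2^{1-j}.$$

Now replace one of the first $L=2^jk$ labelled points. The value $F_j(x)$ changes by at most $2/k$. It does not change at all unless the old point or the new one lies in $U_j(x)$. So $\int_EF_j\,d\mu$ changes by at most
$$\frac2k\cdot2\kappa2^{1-j}=\frac{8\kappa}L.$$
Apply McDiarmid's inequality, and bound the expectation by Lemma 3.4. $\square$

The next lemma is the central step. It allows the level $j$ to depend both on the query and on the sample size, provided that it never decreases with the latter. We bracket a monotone family of sets, as in the proof of the Glivenko–Cantelli theorem, with a precision that depends on the level.

**Lemma 3.6.** *Let $j_n\colon Q\to\{0,1,2,\dots\}$, $n>k$, be non-random Borel functions with $j_n\le j_{n+1}$. Then for every $t>0$,*
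$$\mathbb P\Big[\sup_{n>k}\int_QF_{j_n(x)}(x)\,d\mu(x)>\frac{69}{\sqrt k}+t\Big]\le6\exp\Big(-\frac{kt^2}{1568\,\kappa^2}\Big).$$

*Proof.* Fix $j$ for the moment. Put
$$E_{n,j}=\{j_n=j\}=\{j_n\ge j\}\setminus\{j_n>j\},\qquad\psi(n)=\mu\{j_n\ge j\}+\mu\{j_n>j\}.$$
Both $\{j_n\ge j\}$ and $\{j_n>j\}$ increase with $n$, so $\psi$ is non-decreasing, with values in $[0,2]$. Group the integers $n>k$ according to the value of $\lfloor2^j\psi(n)\rfloor$. There are at most $3\cdot2^j$ groups.

Let $\widetilde E_{n,j}$ be the union of the sets $E_{l,j}$ over all $l$ in the group $\Gamma$ containing $n$. Suppose $x\in\widetilde E_{n,j}\setminus E_{n,j}$. Then the membership of $x$ in $E_{l,j}$ is not constant for $l\in\Gamma$. So $x$ enters one of the increasing sets $\{j_l\ge j\}$, $\{j_l>j\}$ at some $l\in\Gamma$ greater than $\min\Gamma$. The measure of all such points is at most $\sup_\Gamma\psi-\min_\Gamma\psi\le2^{-j}$. Thus
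$$E_{n,j}\subseteq\widetilde E_{n,j},\qquad\mu(\widetilde E_{n,j})\le\mu(E_{n,j})+2^{-j},\tag{8}$$
and as $n$ varies, $\widetilde E_{n,j}$ ranges over at most $3\cdot2^j$ non-random sets.

Put $t_j=\frac t7\sqrt{(j+1)2^{-j}}$. By the Cauchy–Schwarz inequality,
$$\sum_{j\ge0}\sqrt{j+1}\,2^{-j/2}\le\Big(\sum_{j\ge0}(j+1)2^{-j/2}\Big)^{1/2}\Big(\sum_{j\ge0}2^{-j/2}\Big)^{1/2}=(1-2^{-1/2})^{-3/2}<7,$$
so $\sum_jt_j\le t$.

Let $q=\exp(-kt^2/(1568\kappa^2))$. We may assume $q\le1/4$, since otherwise the claimed bound exceeds one. By Lemma 3.5, outside an event of probability at most
$$\sum_{j\ge0}3\cdot2^jq^{j+1}=\frac{3q}{1-2q}\le6q,$$
we have, simultaneously for all $j$ and $n$,
$$\int_{\widetilde E_{n,j}}F_j\,d\mu\le\frac{23\,\mu(\widetilde E_{n,j})}{\sqrt k}+t_j.$$

For each $n$, the sets $E_{n,j}$, $j\ge0$, partition $Q$. Using $F_j\ge0$ and (8), we conclude that outside the same event, for every $n$,
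$$\int_QF_{j_n(x)}(x)\,d\mu(x)\le\sum_{j\ge0}\Big(\frac{23\,(\mu(E_{n,j})+2^{-j})}{\sqrt k}+t_j\Big)\le\frac{69}{\sqrt k}+t.\qquad\square$$

*Proof of Lemma 3.3.* Let $n>k$, $\alpha=k/n$ and $x\in Q_\alpha$. Abbreviate $B=B_\alpha(x)$, $\bar B=\bar B_\alpha(x)$, $S=S_\alpha(x)$ and $\theta=\theta_\alpha(x)$, and put $m=\lfloor\theta n\rfloor$. Because ties are broken by index, the set
$$W=\{i\le n:X_i\in B\}\cup\{i\le m:X_i\in S\}$$
is an initial segment of the order that selects the neighbours of $x$. By (4) and the definition of $T_\alpha$,
$$k=n\mu(B)+\theta n\,\mu(S),\qquad kT_\alpha\eta(x)=n\int_B\eta\,d\mu+\theta n\int_S\eta\,d\mu.$$
Replacing $\theta n$ with $m$ changes each right-hand side by at most one. So (3), with $a=kT_\alpha\eta(x)$, gives
$$k\,|\eta_{n,k}(x)-T_\alpha\eta(x)|\le\Delta_n(B)+\Delta_m(S)+2.\tag{9}$$

For $u\in(0,1]$, let $\ell(u)$ be the integer $j\ge0$ with $2^{-j}\le u<2^{1-j}$. Define, on all of $Q$,
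$$j_n\equiv\ell(k/n),\qquad j_n'(x)=\ell\big(\mu(\bar B_{k/n}(x))\big).$$
These are non-random Borel functions. Both sequences are non-decreasing in $n$, the second because the balls $\bar B_{k/n}(x)$ decrease.

For the first term in (9), note that $n=k/\alpha\le2^{j_n}k$ and $\mu(B)\le\alpha<2^{1-j_n}$. As $r_\alpha(x)<s$, this gives
$$\Delta_n(B)\le kF_{j_n}(x).$$

For the second term, (4) implies $\theta\mu(\bar B)\le\alpha$, whence
$$m\le\frac k{\mu(\bar B)}\le2^{j'_n(x)}k.$$
Both $B$ and $\bar B$ belong to $\mathcal B_{j'_n(x)}(x)$. Therefore
$$\Delta_m(S)\le\Delta_m(\bar B)+\Delta_m(B)\le2kF_{j'_n(x)}(x).$$

Integrating (9) over $Q_\alpha$, we obtain for every $n>k$
$$V_{n,k}\le\int_QF_{j_n}\,d\mu+2\int_QF_{j'_n(x)}(x)\,d\mu(x)+\frac2k.$$
Apply Lemma 3.6 to each of the two sequences, with $t/3$ in place of $t$. Since $3\cdot69+2\le210$ and $9\cdot1568\le15000$, the lemma follows. $\square$

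## 4. Strong consistency under the randomized and Stone tie-breaking

Strategies (R) and (S) do not favour the early sample points, and for them the deviations are exponentially rare in $n$ itself.

**Theorem 4.1.** *Let $\Omega$ be a separable metric space that is sigma-finite dimensional in the sense of Nagata, and let ties be broken by (R) or by (S). For every law on $\Omega\times[0,1]$ and every $\varepsilon>0$, there are $c,\alpha_0,K_0>0$ such that for all $n$,*
$$\mathbb P\big[\,J_{n,k}>\varepsilon\text{ for some }k\text{ with }K_0\le k\le\alpha_0n\,\big]\le e^{-cn}.\tag{10}$$
*Consequently, (2) holds, and the $k$-NN classifier is strongly universally consistent in $\Omega$ for every admissible sequence $(k_n)$.*

**Remark 4.2.** The order of decay is optimal. In the example of Remark 3.2, all $n$ labels equal $1$ with probability $3^{-n}$, and then $J_{n,k}=2/3$ for all $k$.

We first treat (R). For $z,\theta\in\mathbb I$, put
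$$b(z,\theta)=\max\{\theta/2,\ \theta-\min\{z,1-z\}\}.$$
Then $b(z,\theta)\le\theta$, and the interval $I(z,\theta)=\{v\in\mathbb I:|v-z|\le b(z,\theta)\}$ has length $\theta$. Following [DGKL] and [KP], consider the sets
$$C_\alpha(x,z)=\big(B_\alpha(x)\times\mathbb I\big)\cup\big(S_\alpha(x)\times I(z,\theta_\alpha(x))\big),$$
$$D(y,v,\alpha)=\{(x,z):(y,v)\in C_\alpha(x,z)\}.$$
The relation $(y,v)\in C_\alpha(x,z)$ is Borel in all four variables. By (4),
$$\nu(C_\alpha(x,z))=\alpha,\qquad\int_{C_\alpha(x,z)}\eta\,d\nu=\alpha T_\alpha\eta(x).\tag{11}$$

We measure the influence of a sample point located at $y$ by
$$h_\alpha(y)=\int_{Q_\alpha}w_\alpha(x,y)\,d\mu(x).$$
In the absence of ties, this is a localized form of the fixed-mass density studied in [GPWW]. For fixed $v$ and $\theta$, the set of $z$ with $v\in I(z,\theta)$ has measure at most $2\theta$. Fubini's theorem therefore gives, for all $(y,v)$,
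$$\nu\big(D(y,v,\alpha)\cap(Q_\alpha\times\mathbb I)\big)\le2\alpha\,h_\alpha(y).\tag{12}$$

By [KP, Example 4.6], the functions $h_\alpha$ need not be uniformly bounded, even in dimension zero. They do, however, have uniformly bounded exponential moments. This is a dual form of the classical $L\log L$ maximal inequality.

**Lemma 4.3.** *For every $\alpha\in(0,1)$:*

1. *$h_\alpha(y)\le\kappa(1+\ln(1/\alpha))$ for all $y\in\Omega$;*
2. *$\int h_\alpha\,e^{h_\alpha/(2\kappa)}\,d\mu\le7$, and hence $\int h_\alpha^p\,d\mu\le7(p-1)!\,(2\kappa)^{p-1}$ for all integers $p\ge1$.*

*Proof.* For the first assertion, (5) gives $w_\alpha(x,y)\le\min\{1/\alpha,M\delta_y(x)\}$ when $x\in Q_\alpha$. By Lemma 2.2,
$$h_\alpha(y)\le\int_0^{1/\alpha}\min\{1,\kappa/t\}\,dt\le\kappa(1+\ln(1/\alpha)).$$

For the second, let $u>1$, $E=\{h_\alpha>\kappa u\}$ and $a=\kappa\mu(E)$. By Fubini's theorem and (6),
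$$ua\le\int_Eh_\alpha\,d\mu=\int_{Q_\alpha}T_\alpha\chi_E\,d\mu\le\phi(a).$$
Since $\phi\le1$, we have $a<1$. If $a>0$, it follows that $u\le1+\ln(1/a)$. In either case $a\le e^{1-u}$, and so
$$\int_{\{h_\alpha>\kappa u\}}h_\alpha\,d\mu\le\phi(e^{1-u})=ue^{1-u}.$$
The measure $h_\alpha\,d\mu$ has total mass $\mu(Q_\alpha)\le1$. Integrating the tail bound with respect to $u$, we get
$$\int h_\alpha e^{h_\alpha/(2\kappa)}\,d\mu\le e^{1/2}+\frac12\int_1^\infty e^{u/2}\,ue^{1-u}\,du=4\sqrt e<7.$$
The moment bounds follow from $t^{p-1}\le(p-1)!\,e^t$, valid for $t\ge0$. $\square$

**Remark 4.4.** Kumari and Pestov ask whether the part of $D(y,v,\alpha)$ lying over $Q$ has measure at most $C(\beta+1)\alpha\ln(1/\alpha)$ for small $\alpha$ [KP, Remark 4.8]. By (12) and Lemma 4.3, this holds over $Q_\alpha$, with $C=4$, for all $\alpha\le1/e$. We have $Q_\alpha=Q$ if $s=\infty$. By Dini's theorem, the same is true for small $\alpha$ if $Q$ is compact. In these cases the answer is affirmative.

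In general, the restriction to $Q_\alpha$ is necessary. Let $\Omega=\{y,x_1,x_2,\dots\}$, with $d(y,x_i)=1$ and $d(x_i,x_l)=2$ for $i\ne l$, and let $\mu\{x_i\}=1/(i(i+1))$. This space has dimension zero on the scale $1$. For $i\ge\alpha^{-1/2}$ we have $r_\alpha(x_i)=2$, so $\nu(D(y,v,\alpha))\ge1/\lceil\alpha^{-1/2}\rceil$.

The first part of Lemma 4.3 and McDiarmid's inequality would give the rate $\exp(-cn/\ln^2n)$. To remove the logarithm, we combine the second part with the martingale method of Yurinskii [Y]. The resulting exponent involves $\beta+1$, where the estimate of [KP, Lemma 3.3] for measures without ties involves $(\beta+1)^2$, though with a smaller numerical constant.

**Lemma 4.5.** *Under (R), for all $1\le k<n$ and $t>0$,*
$$\mathbb P\Big[V_{n,k}>\frac2{\sqrt k}+t\Big]\le\exp\Big(-\frac{nt^2}{3584\,\kappa}\Big).$$

*Proof.* As $V_{n,k}\le1$, we may assume $t\le1$. Put $\alpha=k/n$ and $h=h_\alpha$. The indices $i\le n$ with $(X_i,Z_i)\in C_\alpha(x,z)$ form an initial segment of the order that selects the neighbours of $(x,z)$. By (3) and (11),
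$$V_{n,k}\le G:=\frac1k\int_{Q_\alpha\times\mathbb I}\Delta_n(C_\alpha(x,z))\,d\nu(x,z).$$
Each of the two centred sums in $\Delta_n(C_\alpha(x,z))$ has variance at most $n\alpha=k$. Hence $\mathbb EG\le2/\sqrt k$.

Let $G^{(i)}$ be obtained from $G$ by replacing $(X_i,Y_i,Z_i)$ with an independent copy $(X_i',Y_i',Z_i')$. The integrand changes by at most $2$, and only on $D(X_i,Z_i,\alpha)\cup D(X_i',Z_i',\alpha)$. By (12),
$$|G-G^{(i)}|\le\frac4n\big(h(X_i)+h(X'_i)\big).$$

Let $\mathcal F_i$ be the sigma-algebra generated by the first $i$ triples. The martingale differences
$$d_i=\mathbb E[G\mid\mathcal F_i]-\mathbb E[G\mid\mathcal F_{i-1}]=\mathbb E[G-G^{(i)}\mid\mathcal F_i]$$
add up to $G-\mathbb EG$ and satisfy $|d_i|\le\frac4n\big(h(X_i)+\int h\,d\mu\big)$. By convexity and Lemma 4.3, for integers $p\ge2$,
$$\mathbb E\big[|d_i|^p\mid\mathcal F_{i-1}\big]\le\Big(\frac8n\Big)^p\int h^p\,d\mu\le\frac7{2\kappa}\,(p-1)!\,\Big(\frac{16\kappa}n\Big)^p.$$

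Suppose $\tau>0$ and $q=16\kappa\tau/n\le1/2$. Then
$$\mathbb E\big[e^{\tau d_i}\mid\mathcal F_{i-1}\big]\le1+\frac7{2\kappa}\sum_{p\ge2}\frac{q^p}p\le1+\frac{7q^2}{2\kappa}\le\exp\Big(\frac{896\,\kappa\tau^2}{n^2}\Big).$$
Successive conditioning and Markov's inequality give
$$\mathbb P[G-\mathbb EG>t]\le\exp\big(-\tau t+896\,\kappa\tau^2/n\big).$$
It remains to take $\tau=nt/(1792\kappa)$, for which $q=t/112\le1/2$. $\square$

*Proof of Theorem 4.1.* Consider (R). Choose $Q$ and $\alpha_0<1$ by Lemma 2.3, and $K_0$ with $2/\sqrt{K_0}\le\varepsilon/4$. Apply Lemma 4.5 with $t=\varepsilon/4$ and sum over $k$. The probability in (10) is then at most $ne^{-2cn}$, where $c=t^2/(7168\kappa)$. The event is empty unless $n\ge K_0$. Enlarging $K_0$ so that $ne^{-cn}\le1$ for $n\ge K_0$, we obtain (10).

Now consider (S), and distinguish the two strategies by superscripts. Let $\mathcal D_n$ be the sigma-algebra generated by $(X_i,Y_i)_{i\le n}$. For fixed $z$, the variables $|z-Z_i|$ are i.i.d., non-atomic and independent of $\mathcal D_n$. So, given the data, the tied points all have the same chance of being selected under (R). In other words,
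$$\eta^{S}_{n,k}(x)=\mathbb E\big[\eta^{R}_{n,k}(x,z)\mid\mathcal D_n\big],$$
and Jensen's inequality gives $J^S_{n,k}\le\mathbb E[J^R_{n,k}\mid\mathcal D_n]$.

Take the constants already found for (R) with $\varepsilon/2$ in place of $\varepsilon$, and let $A_n$ be the corresponding event in (10). Since $J^R_{n,k}\le1$, for all $K_0\le k\le\alpha_0n$ we have
$$J^S_{n,k}\le\varepsilon/2+\mathbb P[A_n\mid\mathcal D_n].$$
By Markov's inequality, the probability in (10) for (S) is at most $(2/\varepsilon)e^{-cn}$. Halving $c$ and enlarging $K_0$ absorbs the factor $2/\varepsilon$.

In both cases, (2) follows from (10) by the Borel–Cantelli lemma, applied for $\varepsilon=1,1/2,1/3,\dots$. $\square$

## 5. The characterization

We combine our results with the following theorem.

**Theorem 5.1** (Pestov [Pe, Theorem 1.2]). *Let $\Omega$ be a complete separable metric space that is not sigma-finite dimensional in the sense of Nagata, and let $(k_n)$ be admissible. There is a law on $\Omega\times\{0,1\}$ with Bayes error zero for which the error of the $k_n$-NN classifier, under the uniform random tie-breaking, does not converge to zero in probability.*

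**Corollary 5.2.** *Let $\Omega$ be a complete separable metric space with at least two points, let $1\le k_n\le n$, and let ties be broken by (I) or by (R). The following are equivalent.*

- *(a) The $k_n$-NN classifier is strongly universally consistent in $\Omega$.*
- *(b) The $k_n$-NN classifier is weakly universally consistent in $\Omega$.*
- *(c) The space $\Omega$ is sigma-finite dimensional in the sense of Nagata, $k_n\to\infty$, and $k_n/n\to0$.*

*Proof.* Theorems 3.1 and 4.1 give (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate.

Assume (b). The necessity of the conditions on $k_n$ is classical. If $k_n$ is bounded along a subsequence, the example of Remark 3.2 contradicts (b). Suppose next that $k_n/n\ge a>0$ along a subsequence. Put mass $a/4$ on a point labelled $1$, and the rest on a point labelled $0$. Almost surely, the sample eventually contains fewer than $k_n/2$ labels $1$ along this subsequence. The error then equals $a/4$, while $\ell^*=0$. So $(k_n)$ is admissible.

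Under the uniform random tie-breaking, and under (R) with $z$ fixed, ties are resolved by a random permutation of the indices that is independent of the data. Such a permutation preserves the law of the sample. Hence both strategies have the same expected error as (I). Since the error lies in $[\ell^*,1]$, it converges to $\ell^*$ in probability exactly when its expectation does. Theorem 5.1 now shows that $\Omega$ is sigma-finite dimensional. $\square$

## References

[AQ] P. Assouad and T. Quentin de Gromard, Recouvrements, dérivation des mesures et dimensions. *Rev. Mat. Iberoam.* 22 (2006), 893–953.

[CD] K. Chaudhuri and S. Dasgupta, Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems* 27 (2014). Numbering follows arXiv:1407.0067.

[CG] F. Cérou and A. Guyader, Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10 (2006), 340–355. See [Pe] for the corrected statement of the main theorem.

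[CKP] B. Collins, S. Kumari and V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. *ESAIM Probab. Stat.* 24 (2020), 914–934.

[DG] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[DGKL] L. Devroye, L. Györfi, A. Krzyżak and G. Lugosi, On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* 22 (1994), 1371–1385.

[DGL] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[GPWW] L. Györfi, V. G. Pestov, H. Walk and R. Weiss, On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896 (2026).

[KP] S. Kumari and V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II. *ESAIM Probab. Stat.* 28 (2024). Numbering follows arXiv:2305.17282, version of March 2024.

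[M] C. McDiarmid, On the method of bounded differences. In *Surveys in Combinatorics 1989*, Cambridge University Press, 148–188.

[Pe] V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, version of June 2026.

[Pr] D. Preiss, Dimension of metrics and differentiation of measures. In *General Topology and its Relations to Modern Analysis and Algebra V* (Prague, 1981), Heldermann, 1983, 565–568.

[St] C. J. Stone, Consistent nonparametric regression. *Ann. Statist.* 5 (1977), 595–645.

[VW] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[Y] V. V. Yurinskii, Exponential inequalities for sums of random vectors. *J. Multivariate Anal.* 6 (1976), 473–499.

[Z] L. C. Zhao, Exponential bounds of mean error for the nearest neighbor estimates of regression functions. *J. Multivariate Anal.* 21 (1987), 168–178.
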